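\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Rew}{\mathsf{Rew}}
\newcommand{\Pen}{\mathsf{Pen}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\clip}{\mathsf{clip}}

\title{Jointly Differentially Private Densest Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The densest subgraph problem is a basic formulation of community detection. Farhadi, Hajiaghayi, and Shi studied it under edge differential privacy and proved a lower bound of order $\sqrt{\log(1/\sigma)/\eps}$ on the additive error, for small failure probability $\sigma$. When the dense set is published, the optimal error on $n$-vertex graphs is now known to be $\Theta(\log n/\eps)$.

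We ask how far the error can be reduced when each vertex needs to learn only its own membership. For every constant approximation ratio greater than $1$, for $(\log\log n)^2/\log n\le\eps\le1$, and for $\delta\le\sigma/n$, we determine the answer in the two standard models of this task. In the billboard model, each vertex decodes its membership from a differentially private public message and its own adjacency list. We prove that this gives no asymptotic improvement: for $1/n\le\sigma\le1/2$, the optimal error is still $\Theta(\log n/\eps)$. Under joint differential privacy, the curator informs each vertex separately, and every edge stays hidden from the coalition of all vertices other than its endpoints. Here the optimal error is $\Theta(\sqrt{\log(n/\sigma)/\eps})$ for $e^{-n}\le\sigma\le1/2$. Thus the square-root lower bound survives in this more permissive model, and there it is tight. The matching algorithm has $\delta=0$ and runs in exponential time.
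\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple undirected graph on $n$ vertices. The \emph{density} of a set $S\subseteq V$ is $d(S)=e(S)/|S|$, where $e(S)$ counts the edges inside $S$. The \emph{densest subgraph problem} (DSP) asks for a set attaining $\rho:=\max_S d(S)$. It can be solved exactly by network flow~\cite{goldberg} and within a factor of $2$ by greedy peeling~\cite{charikar}.

In a social network the edges are sensitive. Call two graphs on $V$ \emph{neighboring} if they differ in one edge. An algorithm $\mathcal A$ is \emph{$(\eps,\delta)$-differentially private} (DP)~\cite{dmns} if, for all neighboring $G,G'$ and all events $U$,
\begin{equation}\label{eq:dp}
\Pr[\mathcal A(G)\in U]\le e^{\eps}\Pr[\mathcal A(G')\in U]+\delta .
\end{equation}
Farhadi, Hajiaghayi, and Shi~\cite{fhs} gave a DP algorithm for DSP with polylogarithmic additive error. They also showed that any constant-factor approximation with small failure probability $\sigma$ needs error $\Omega(\sqrt{\log(1/\sigma)/\eps})$. Fan and Zou~\cite{fz} recently showed that the optimal error for publishing a dense set is $\Theta(\log n/\eps)$.

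Farhadi et al.\ emphasize that their algorithm names the vertices of the community. They point out that, for vertex cover, Gupta et al.~\cite{glmrt} release only an implicit solution, which must be decoded using the edges. Yet a public list of members is often unnecessary. A service that wants to invite the members of a community only has to reach each of them. This leads to the following question.

\begin{tcolorbox}
\emph{How accurately can a dense subgraph be found under edge privacy if every vertex has to learn only whether it is itself a member?}
\end{tcolorbox}

There are two standard ways to formalize the task. In both, an algorithm produces a public message and a set $O\subseteq V$, and each vertex $v$ learns the message and whether $v\in O$.

\begin{definition}[Billboard algorithm~\cite{glmrt,hsu}]
In an \emph{$(\eps,\delta)$-billboard algorithm}, the message is $(\eps,\delta)$-DP, and each vertex computes its membership in $O$ from the message and its own adjacency list.
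\end{definition}

\begin{definition}[Joint differential privacy (JDP), edge version of~\cite{kpru}]
An algorithm is \emph{$(\eps,\delta)$-JDP} if, whenever $G$ and $G'$ differ in the edge $uv$, the pair consisting of the message and $O\setminus\{u,v\}$ satisfies~\eqref{eq:dp}.
\end{definition}

We omit $\delta$ when it is $0$. Every billboard algorithm is JDP. Both notions hide an edge from the public and from all other vertices acting together, and the two endpoints know the edge already. Neither notion protects an edge if an endpoint discloses its own membership.

The known lower bounds do not apply to either model. They plant a clique among isolated vertices, and on such a graph each vertex can tell from its degree whether it belongs.

\subsection{Our Results and Contributions}

An algorithm achieves \emph{$(\alpha,\beta)$-approximation with probability $1-\sigma$}, for $\alpha\ge1$ and $\beta\ge0$, if on every graph $d(O)\ge\rho/\alpha-\beta$ holds with at least that probability. We first show that joint privacy allows error well below $\log n/\eps$.

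\begin{theorem}[JDP approximation of densest subgraph]\label{thm:ub}
Let $n\ge2$, $0<\eps\le1$, $0<\sigma\le1/2$, and $L=\log(n/\sigma)$. There is an exponential-time $\eps$-JDP algorithm that returns a set $O$ and a public number $\hat\rho$ such that, with probability at least $1-\sigma$,
\[
d(O)\ge\rho-\beta\quad\text{and}\quad|\hat\rho-d(O)|\le\beta,\qquad\text{where }\ \beta=O\Big(\sqrt{\frac L\eps}+\frac1\eps\log\frac{\rho+L}{\eps}\Big).
\]
In particular, for every $\eta\in(0,1]$ it achieves $\big(1+\eta,\ O(\sqrt{L/\eps}+\frac1\eps\log\frac{L}{\eta\eps})\big)$-approximation with probability $1-\sigma$.
\end{theorem}

In the two lower bounds, $N:=\min\{n,1/\delta\}$ is assumed to exceed a universal constant, and $N^{-1/100}\le\eps\le1$. Neither bound restricts running time.

\begin{theorem}[Lower bound for JDP]\label{thm:jdp}
If an $(\eps,\delta)$-JDP algorithm achieves $(\alpha,\beta)$-approximation with probability $1-\sigma\ge1/2$, then $\alpha(\beta+1)=\Omega(\sqrt{\log N/\eps})$. If moreover $\sigma\ge e^{-n}$ and $\delta\le\sigma/n$, then $\beta+1=\Omega_\alpha(\sqrt{\log(n/\sigma)/\eps})$.
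\end{theorem}

\begin{theorem}[Lower bound for billboard algorithms]\label{thm:bb}
If an $(\eps,\delta)$-billboard algorithm achieves $(\alpha,\beta)$-approximation with probability $1/2$, then $\alpha(\beta+1)=\Omega(\log N/\eps)$.
\end{theorem}

Publishing a set is a special case of a billboard, so Theorem~\ref{thm:bb} extends the lower bound of~\cite{fz} to arbitrary messages and arbitrary local decoders. In the other direction, \cite[Theorem 1.2]{fz} gives an $\eps$-DP algorithm that publishes a set of density $\rho-O(\log(n/\sigma)/\eps)$ with probability $1-\sigma$. Combining these results answers our question.

\begin{corollary}
Fix $\alpha>1$ and let $n$ be sufficiently large. Let $(\log\log n)^2/\log n\le\eps\le1$, $e^{-n}\le\sigma\le1/2$, and $0\le\delta\le\sigma/n$. The optimal additive error under $(\eps,\delta)$-JDP is $\Theta(\sqrt{\log(n/\sigma)/\eps})$. If also $\sigma\ge1/n$, the optimal additive error of $(\eps,\delta)$-billboard algorithms is $\Theta(\log n/\eps)$.
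\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{lcl}
\textbf{Output} & \textbf{Optimal additive error} & \textbf{Source}\\ \hline
Published set & $\Theta(\log n/\eps)$ & \cite{fz}\\
Billboard & $\Theta(\log n/\eps)$ & Theorem~\ref{thm:bb}; upper bound from~\cite{fz}\\
Joint privacy & $\Theta(\sqrt{\log n/\eps})$ & Theorems~\ref{thm:ub} and~\ref{thm:jdp}
\end{tabular}
\caption{The three models, for the parameters of the corollary with $\sigma=1/3$.}
\end{table}

We leave open whether the JDP bound can be attained in polynomial time, and whether the dependence on $\log\rho$ in Theorem~\ref{thm:ub} is needed when $\alpha=1$.

\subsection{Technical Highlight}

\paragraph{Background on the logarithmic barrier.}
A member of a $k$-clique is fewer than $k$ edge changes away from being isolated. A published set that contains it must therefore contain a typical isolated vertex with probability about $e^{-\eps k}$ or more. These false members ruin the density unless $k=\Omega(\log n/\eps)$~\cite{fz}.

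\paragraph{Warmup idea: counting neighbors.}
We can publish a set $A$ that contains a nearly densest set $S$, and in which any $j$ given vertices are all false members with probability at most $p^j$. Here $p=e^{-\eps b}$, and $b$ is the target error. A vertex of degree much less than $1/p$ has $b$ false neighbors with probability $e^{-\Omega(\eps b^2)}$. Once $\eps b^2$ is of order $\log n$, all such vertices can decide by counting their neighbors in $A$. Vertices of high degree cannot do this, because their false neighbors may outnumber their true ones.

\paragraph{Handling high degrees.}
We privately orient the edges so that out-degrees are small. The \emph{support} of a vertex counts its out-neighbors in $A$, and counts each in-neighbor $u$ with a secret weight $x_u\in[0,1]$. One edge changes the vector $x$ by at most $1/b$ in $\ell_1$ norm. We then sample $O$ by an exponential mechanism that charges $b$ per unit of missing support. A vertex that misses $b$ units thus costs a factor $e^{-\eps b^2}\le1/n$.

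Charging each vertex separately would make the score too sensitive, since a change in $x_u$ affects all out-neighbors of $u$. Our penalty is instead the value of a covering program, which pays only once for a whole out-neighborhood. A counting lemma for fractional covers shows that this smaller penalty still keeps out almost all badly supported vertices.

\paragraph{Final touches: the endpoints.}
The penalty remains very sensitive to the constraints at the endpoints of the changed edge. We add a low-sensitivity reward under which any vertex with a nontrivial constraint is absent with probability at least $1-p$, whatever the other bits are. Summing over the endpoints' bits then nearly erases their constraints. This is the only step that uses the freedom of JDP.

\paragraph{Proof techniques for the lower bounds.}
For JDP, we turn cliques into sparse decoys without touching the edges of a few designated vertices. For billboards, we give $k$ of many high-degree vertices $k$ common neighbors, hidden among their leaves. Removing this structure takes about $k^2$ edge changes, so group privacy alone gives only a square-root bound. We show instead that the message remains private in one vertex's adjacency list even when the hidden neighbors are drawn at random from that list. The likelihood ratio that the vertex would use to test its membership therefore changes slowly with its list. It can grow only by about $e^{O(\eps k)}$ as the $k$ hidden neighbors are inserted.

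\subsection{Additional Related Work}

\paragraph{Differentially private densest subgraph.}
Nguyen and Vullikanti~\cite{nv} studied the problem concurrently with~\cite{fhs} and proved a similar lower bound. Later algorithms achieved ratio $1+\eta$ with error $O(\log^4n/\eps)$~\cite{dlrssy}, ratio $2$ with error $O(\log n/\eps)$~\cite{dll}, and ratio $1$ with error $O(\sqrt{\log n\log(n/\delta)}/\eps)$~\cite{dklv}. All of these publish the set.

\paragraph{Closely related work.}
Dinitz, Li, Liu, and Zhou~\cite{dllz} study matchings in the edge-private billboard model used here. Kamath, Kumar, and Manurangsi~\cite{kkm} consider implicit representations whose decoder may read the whole input. Aliakbarpour et al.~\cite{abssu} separate JDP from billboards for estimation and classification problems that they introduce, using fingerprinting. We are not aware of earlier bounds specific to DSP in either of our models.

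\paragraph{Sources of our tools.}
The accuracy of our density estimate was first obtained in~\cite{dklv}. Our orientation is a noisy version of parallel peeling~\cite{bkv}, as in~\cite{dklv}; private low out-degree orderings appear in~\cite{dlrssy}. The loads of Section~\ref{sec:loads} form the known density decomposition~\cite{fujishige,tg}. Capping the contribution of each vertex follows the idea of flow-based Lipschitz extensions~\cite{knrs}, and the penalty is inspired by the $K$-norm mechanism~\cite{ht}. The counting lemma is a relative of the Friedgut--Kahn bound~\cite{fk}, and its proof borrows multiplicative updates from online set cover~\cite{aaabn}.

\section{Preliminaries}

\subsection{Densest Subgraph}\label{sec:loads}

Logarithms are natural unless marked otherwise, and $d(\emptyset)=0$. We write $\deg_S(v)$ for the number of neighbors of $v$ in $S$, and $\clip_I(z)$ for the point of the interval $I$ nearest to $z$.

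Fix $A\subseteq V$. For $t\ge0$, the function $f_t(S)=e(S)-t|S|$ is supermodular on subsets of $A$. Its maximizers are therefore closed under union. Let $S_t$ be the largest one.

\begin{lemma}[Loads]\label{lem:loads}
There is a vector $\ell\in\mathbb R_{\ge0}^A$ such that $S_t=\{v:\ell_v\ge t\}$ for all $t\ge0$. Each vertex of $S_t$ has at least $t$ neighbors in $S_t$. Adding an edge inside $A$ changes $\ell$ by exactly $1$ in $\ell_1$ norm.
\end{lemma}

\subsection{Mathematical Tools}

We use the Laplace mechanism and adaptive composition~\cite{dr}. Adding independent $\Lap(s/\eps)$ noise to a vector of $\ell_1$ sensitivity $s$ is $\eps$-DP, and $\Pr[|\Lap(c)|>cz]=e^{-z}$. We also use the exponential mechanism~\cite{mt}: if adding an edge raises every score by an amount in $[0,1]$, then sampling with probability proportional to $\exp(\eps\cdot\text{score})$ is $\eps$-DP.

\begin{fact}[Group privacy]\label{fact:group}
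Let $G,G'$ differ in at most $j$ edges, none of which touches $W\subseteq V$. For an $(\eps,\delta)$-JDP algorithm and an event $U$ determined by the message and $O\cap W$,
\[
\Pr\nolimits_G[U]\le e^{j\eps}\big(\Pr\nolimits_{G'}[U]+j\delta\big).
\]
\end{fact}

This follows by changing one edge at a time.

\subsection{Building Block: Counting Sets with Small Fractional Covers}

Let $C_1,\dots,C_J$ be finite sets with union $Z$. For $Y\subseteq Z$, the \emph{fractional cover number} $\varphi(Y)$ is the minimum of $\sum_ia_i$ over all $a\ge0$ such that $\sum_{i:v\in C_i}a_i\ge1$ for every $v\in Y$.

\begin{lemma}\label{lem:count}
If $|C_i|\le s$ for all $i$, then $\sum_{Y\subseteq Z,\,|Y|=m}J^{-\varphi(Y)}\le s^m$ for every integer $m\ge1$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prelim}.

\section{A Jointly Private Scheme}

\subsection{Detailed Construction}

The algorithm publishes an estimate $\hat\rho$, an ordering of $V$, and a set $A$. The estimate determines a target density $\lambda$ and an integer error scale $b$. Every edge is directed from its earlier endpoint (the tail) to its later endpoint (the head).

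We first define the distribution of $O$ given this message. All of the following quantities are computed inside $G[A]$ and are kept secret. Let $N^+(v)$ and $N^-(v)$ be the out-neighbors and in-neighbors of $v$ in $A$, and let $\ell$ be the load vector of Lemma~\ref{lem:loads}.

\paragraph{Support.}
For $v\in A$ and a set $R$ of edges of $G[A]$, put
\[
x_v=\clip_{[0,1]}\Big(\frac{\ell_v-\lambda+3b}{b}\Big),\qquad
y_v(R)=|N^+(v)|+\sum_{u:\,(u\to v)\in R}x_u .
\]
The \emph{support} $y_v$ is the value of $y_v(R)$ when $R$ consists of all edges of $G[A]$.

\paragraph{Reward.}
Call $R$ \emph{thin} if each vertex is the tail of at most $b$ edges of $R$. For $O\subseteq A$, put
\[
z_v(R)=\clip_{[-b,b]}\big(\max\{\ell_v-\lambda+b,\ y_v(R)-\lambda+9b\}\big),\qquad
\Rew(O)=\max_{R\text{ thin}}\sum_{v\in O}z_v(R).
\]

\paragraph{Penalty.}
The \emph{demand} of $v$ is
\[
t_v=\begin{cases}0&\text{if }|N^+(v)|\ge\lambda-13b,\\ \max\{0,\ \lambda-11b-y_v\}&\text{otherwise.}\end{cases}
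\]
The penalty of $O\subseteq A$ is the cost of meeting its demands:
\[
\Pen(O)=b\cdot\min\Big\{\sum_{u\in A}a_u:\ a\ge0,\quad a_v+\sum_{u\in N^-(v)}a_u\ge t_v\ \text{ for all }v\in O\Big\}.
\]

\begin{tcolorbox}[colback=white,title={Algorithm 1: Jointly Private Densest Subgraph}]
Let $\eps_0=\eps/17$, $\Lambda=\log(20n/\sigma)$, $b_0=\sqrt{\Lambda/\eps_0}$, $r=\lfloor\log_2n\rfloor+1$, and $\xi=4r\Lambda/\eps_0$.
\begin{enumerate}[leftmargin=6mm,itemsep=2pt]
\item Publish $\hat\rho=\sqrt{\max\{0,\ \rho^2+\Lap(1/\eps_0)\}}$.
\item Starting from $V$, perform $r$ rounds of peeling. In each round, simultaneously remove all remaining vertices whose degree among the remaining vertices, plus fresh $\Lap(2r/\eps_0)$ noise, is at most $4(\hat\rho+b_0)+\xi$. Publish the ordering by removal round, with unremoved vertices last and ties broken by label.
\item Set $\Delta=4(\hat\rho+b_0)+2\xi$, $\ b=\lceil2b_0+(4/\eps_0)\log\Delta\rceil$, and $\lambda=\hat\rho-4b$. If $\lambda\le21b$, return $O=V$.
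\item Publish $A\subseteq V$, drawn with probability proportional to
\[
\exp\Big(\eps_0\Big(\max_{S\subseteq A}f_\lambda(S)-b|A|\Big)\Big).
\]
\item Draw $O\subseteq A$ with probability proportional to
\[
\wt(O):=\exp\big(\eps_0(\Rew(O)-\Pen(O))\big),
\]
and tell each vertex whether it lies in $O$.
\end{enumerate}
\end{tcolorbox}

Write $p=e^{-\eps_0b}$. Since $\Delta\ge1/\eps_0\ge17$, every execution satisfies
\begin{equation}\label{eq:par}
b\ge2,\qquad\lambda\le\Delta,\qquad p\le\Delta^{-4}\le\eps_0,\qquad p^{b/2}\le\frac{\sigma}{20n}.
\end{equation}

\subsection{Differential Privacy and Utility Guarantees}

\begin{theorem}[Privacy]\label{thm:priv}
Algorithm 1 is $\eps$-JDP.
\end{theorem}

\begin{theorem}[Utility]\label{thm:util}
With probability at least $1-\sigma$, we have $|\hat\rho-\rho|\le b_0$ and $d(O)\ge\hat\rho-25b$.
\end{theorem}

These theorems are proved in Appendix~\ref{app:alg}, and they imply Theorem~\ref{thm:ub}. Indeed, when $|\hat\rho-\rho|\le b_0$ we have $\Delta=O(\rho+L^2/\eps)$, so $26b$ is at most the stated $\beta$. For the last assertion of that theorem, note that $\log z\le\log X+z/X$ for all $X,z>0$. For a constant $C\ge1$, take $z=\rho+L$ and $X=2CL/(\eta\eps)$ to get
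\[
\frac C\eps\log\frac{\rho+L}\eps\le\frac{\eta\rho}2+O\Big(\frac1\eps\log\frac L{\eta\eps}\Big).
\]
Finally, $1-\eta/2\ge1/(1+\eta)$. The lower bounds are proved in Appendices~\ref{app:jdp} and~\ref{app:bb}.

\appendix

\section{Deferred Proofs for the Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:loads}]
Let $f$ be supermodular, and let $f'-f$ be nondecreasing under inclusion. If $S$ maximizes $f$ and $S'$ maximizes $f'$, then
\[
f'(S\cup S')-f'(S')\ge f(S\cup S')-f(S')\ge f(S)-f(S\cap S')\ge0,
\]
so $S\cup S'$ maximizes $f'$. Hence $S_t$ can only grow when $t$ decreases or an edge is added. Also $S_0=A$, and $S_t=\emptyset$ for large $t$. Put $\ell_v=\sup\{t:v\in S_t\}$. The supremum is attained, because each of the finitely many sets maximizes $f_t$ for a closed set of values of $t$. This proves the first assertion. The second follows from $f_t(S_t)\ge f_t(S_t\setminus\{v\})$.

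The function $t\mapsto\max_Sf_t(S)$ is piecewise linear, with slope $-|S_t|$ away from its breakpoints, and it falls from $e(A)$ to $0$. Thus $\sum_v\ell_v=\int_0^\infty|S_t|\,dt=e(A)$. An added edge raises this sum by $1$ and lowers no coordinate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
For a sequence $v_1,\dots,v_m$ in $Z$, run the following process. Every set $C_i$ starts with weight $1/J$. At step $j$, let $c_j>0$ be the minimum of $1$ and the total weight of the sets containing $v_j$. Divide the weight of each of those sets by $c_j$.

If a step changes anything, the sets it changes end with total weight $1$. So no weight ever exceeds $1$, and the total weight before step $j$ is at most $j$. Given $v_1,\dots,v_{j-1}$, the sum of $c_j$ over all choices of $v_j$ is therefore at most $sj$. It follows that
\[
\sum_{v_1,\dots,v_m}\ \prod_{j}c_j\le s^m\,m!.
\]
Now let the sequence enumerate $Y$, and let $a$ be an optimal fractional cover of $Y$. The final weight of $C_i$ is at most $1$, so $\prod_{j:v_j\in C_i}c_j\ge1/J$. Since each $c_j\le1$,
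\[
\prod_jc_j\ge\prod_jc_j^{\sum_{i:v_j\in C_i}a_i}=\prod_i\Big(\prod_{j:v_j\in C_i}c_j\Big)^{a_i}\ge J^{-\varphi(Y)}.
\]
Each $Y$ has $m!$ enumerations, and the lemma follows.
\end{proof}

\section{Deferred Proofs for the Jointly Private Scheme}\label{app:alg}

\subsection{Deferred Proofs of Differential Privacy}

\begin{claim}\label{clm:public}
The message published in Steps 1--4 is $3\eps_0$-DP.
\end{claim}
\begin{proof}
Suppose that adding an edge changes the optimum from $\rho$ to $\rho'$, attained by the set $T$. Then $0\le\rho'-\rho\le1/|T|$ and $|T|\ge2\rho'$. So $0\le\rho'^2-\rho^2\le2\rho'/|T|\le1$, and Step 1 is $\eps_0$-DP. Given the earlier rounds, the degree vector in a round of Step 2 has $\ell_1$ sensitivity $2$, so each round is $(\eps_0/r)$-DP. Step 3 uses only public values, and Step 4 is an $\eps_0$-DP exponential mechanism.
\end{proof}

\begin{claim}\label{clm:weak}
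If $y_v\le\lambda-10b$, then $z_v(R)=-b$ for every $R$. Consequently, adding $v$ to a set that omits it lowers $\Rew$ by exactly $b$ and multiplies $\wt$ by at most $p$.
\end{claim}
\begin{proof}
We have $x=1$ on $S_{\lambda-2b}$. If $\ell_v\ge\lambda-2b$, then $v$ has at least $\lambda-2b$ neighbors in this set, each contributing $1$ to $y_v$. This contradicts the hypothesis, so $\ell_v-\lambda+b<-b$. Also $y_v(R)-\lambda+9b\le y_v-\lambda+9b\le-b$. The bound on $\wt$ follows because $\Pen$ is nondecreasing under inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Let $G,G'$ differ in the edge $uv$, with primes marking quantities for $G'$. By Claim~\ref{clm:public} and composition, it suffices to fix the message and show that the probability of each value of $O\setminus\{u,v\}$ changes by a factor of at most $e^{14\eps_0}$. This is immediate if the algorithm stops at Step 3 or if $\{u,v\}\not\subseteq A$. Otherwise, Lemma~\ref{lem:loads} gives
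\[
\|\ell-\ell'\|_1=1,\qquad\|x-x'\|_1\le1/b.
\]

\emph{The reward.} If $R$ is thin in $G$, then $R'=R\setminus\{uv\}$ is thin in $G'$, and
\[
\sum_w|y_w(R)-y'_w(R')|\le1+1+b\|x-x'\|_1\le3.
\]
The three terms account for the out-degree of the tail of $uv$, the edge possibly dropped from $R$, and the edges of $R'$. Adding the change in $\ell$ gives $\sum_w|z_w(R)-z'_w(R')|\le4$. The same argument applies with the graphs exchanged, so $|\Rew(O)-\Rew'(O)|\le4$ for all $O$.

\emph{The penalty.} Call an endpoint of $uv$ \emph{weak} if its demand is positive in at least one of the two graphs. Let $O$ contain no weak endpoint. A vertex $w\notin\{u,v\}$ has the same neighborhoods in both graphs. The same case of the definition of demand therefore applies to it, and
\[
|t_w-t'_w|\le\sum_{q\in N^-(w)}|x_q-x'_q|.
\]
Any endpoint in $O$ has demand $0$ in both graphs. Hence, if $a$ is feasible for the penalty program of one graph, then $(a_q+|x_q-x'_q|)_{q\in A}$ is feasible for the other. So $|\Pen(O)-\Pen'(O)|\le1$, and $\wt(O)$ and $\wt'(O)$ are within a factor $e^{5\eps_0}$.

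\emph{Summing over the endpoints.} A weak endpoint has support below $\lambda-11b$ in one graph. Its support changes by at most $1+1/b\le b$, so Claim~\ref{clm:weak} applies to it in both graphs. For $P\subseteq A\setminus\{u,v\}$, let $W(P)$ be the total weight of the sets $O$ with $O\setminus\{u,v\}=P$. Let $W_*(P)$ be the part contributed by sets with no weak endpoint. In both graphs,
\[
W_*(P)\le W(P)\le(1+p)^2\,W_*(P).
\]
Since $p\le\eps_0$, the numbers $W(P)$ and $W'(P)$ are within a factor $e^{7\eps_0}$. So are their sums over $P$, which are the normalizing constants. This gives the factor $e^{14\eps_0}$.
\end{proof}

\subsection{Deferred Proofs of Utility}

We prove Theorem~\ref{thm:util} by following the steps of the algorithm.

\begin{claim}\label{clm:orient}
Except with probability $\sigma/10$, we have $|\hat\rho-\rho|\le b_0$ and all out-degrees in $G$ are at most $\Delta$.
\end{claim}
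\begin{proof}
Except with probability $e^{-\Lambda}+nre^{-2\Lambda}\le\sigma/10$, the noise in Step 1 has magnitude at most $b_0^2$ and every noise in Step 2 has magnitude at most $\xi$. Then $|\hat\rho-\rho|^2\le|\hat\rho^2-\rho^2|\le b_0^2$. In each round the average remaining degree is at most $2\rho$. At least half of the remaining vertices thus have degree at most $4\rho$, and these are removed. So all vertices are removed within $r$ rounds. Each has remaining degree at most $\Delta$ in the round of its removal, and this bounds its out-degree.
\end{proof}

Fix an outcome of Steps 1 and 2 with these properties. If $\lambda\le21b$, then $\hat\rho-25b\le0$ and we are done, so assume $\lambda>21b$.

Call a set \emph{scattered} if every vertex has fewer than $b$ out-neighbors in it. If a random set $Q$ satisfies $\Pr[T\subseteq Q]\le p^{|T|}$ for all $T$, a union bound and~\eqref{eq:par} give
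\begin{equation}\label{eq:scatter}
\Pr[Q\text{ is not scattered}]\le n\Delta^bp^b\le np^{b/2}\le\sigma/20.
\end{equation}
Let $S=S_\lambda$, computed inside $A$, and let $F=A\setminus S$.

\begin{claim}\label{clm:A}
Except with probability $\sigma/10$ over Step 4, $S$ is nonempty and $F$ is scattered.
\end{claim}
\begin{proof}
Fix $T$. If $T\subseteq F$, replacing $A$ by $A\setminus T$ preserves the maximum of $f_\lambda$, so it multiplies the weight in Step 4 by $p^{-|T|}$. This map is injective. Hence $\Pr[T\subseteq F]\le p^{|T|}$, and~\eqref{eq:scatter} applies.

Let $S^*$ be a densest set of $G$. Since $\rho\ge\lambda+3b$, we have $f_\lambda(S^*)\ge3b|S^*|$ and $|S^*|\ge b$. If $S=\emptyset$, the maximum of $f_\lambda$ inside $A$ is $0$. Replacing $A$ by $A\cup S^*$ then multiplies its weight by at least $p^{-2|S^*|}$. This map is at most $2^{|S^*|}$-to-one, so $\Pr[S=\emptyset]\le(2p^2)^{|S^*|}\le p^b\le\sigma/20$.
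\end{proof}

Fix such an $A$, and define
\[
M=\{v\in A:\deg_S(v)\ge\lambda-8b\},\qquad Z=\{v\in A:t_v\ge b\},\qquad m_0=b+|M|/\Delta.
\]
By Lemma~\ref{lem:loads}, $S\subseteq M$ and $|M|\ge\lambda$. We will show that $O$ contains almost all of $M$ and little of $Z$.

\begin{claim}\label{clm:hidden}
$\sum_{v\in F}\sum_{u\in N^-(v)}x_u\le2b|M|$.
\end{claim}
\begin{proof}
The vector $x$ vanishes outside $X=S_{\lambda-3b}\supseteq S$. Put $T=X\setminus S$. Since $T\subseteq F$, we have $e(T)\le b|T|$. The inequality $f_{\lambda-3b}(X)\ge f_{\lambda-3b}(S)$ then gives
\[
\sum_{v\in T}(\lambda-\deg_S(v))\le3b|T|+e(T)\le4b|T|.
\]
Every summand is nonnegative, because $S$ maximizes $f_\lambda$. So at least half of $T$ lies in $M$, and $|X|\le2|M|$. Each $u\in X$ has fewer than $b$ out-neighbors in $F$, which proves the claim.
\end{proof}

\begin{claim}\label{clm:miss}
Except with probability $\sigma/10$, the set $Q=M\setminus O$ is scattered and $|Q|\le m_0$.
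\end{claim}
\begin{proof}
The set $R^*$ of edges of $G[A]$ with head in $F$ is thin. It maximizes $z_v(R)$ for all $v$ at once: for $v\in F$ we have $y_v(R^*)=y_v$, and for $v\in S$ we have $\ell_v\ge\lambda$ and so $z_v(R^*)=b$. Thus $\Rew(O)=\sum_{v\in O}z_v(R^*)$.

Since $x=1$ on $S$, each $v\in M$ has $y_v\ge\deg_S(v)\ge\lambda-8b$. Hence $z_v(R^*)=b$ and $t_v=0$. It follows that $\wt(O)=p^{-|O\cap M|}\wt(O\setminus M)$, so the vertices of $M$ are omitted independently, each with probability $p/(1+p)$. In particular,~\eqref{eq:scatter} applies to $Q$. By Markov's inequality for $p^{-|Q|/2}$,
\[
\Pr[|Q|\ge m_0]\le(1+\sqrt p)^{|M|}p^{m_0/2}\le p^{b/2}\le\sigma/20.
\]
Here we used $\sqrt p\le1/\Delta$ and $p^{m_0/2}\le p^{b/2}e^{-|M|/\Delta}$.
\end{proof}

\begin{claim}\label{clm:false}
Except with probability $\sigma/10$, we have $|O\cap Z|\le m_0$.
\end{claim}
\begin{proof}
Let $B=\{v\in A:0<t_v<b\}$. Demands vanish on $M$, so $B$ and $Z$ lie in $A\setminus M\subseteq F$. A vertex $v\in B$ has $|N^+(v)|<\lambda-13b$ and $y_v>\lambda-12b$, so $\sum_{u\in N^-(v)}x_u>b$. Claim~\ref{clm:hidden} now gives $|B|\le2|M|$.

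Let $\varphi$ be the fractional cover number for the sets $(\{u\}\cup N^+(u))\cap Z$ with $u\in A$. There are at most $n$ such sets, each of size at most $2\Delta$. If $a$ is feasible for the penalty program of $O$, then $a/b$ fractionally covers $O\cap Z$. So $\Pen(O)\ge b^2\varphi(O\cap Z)$.

Fix $Y\subseteq Z$ and $Y'\subseteq B$, and consider the sets $O$ with $O\cap Z=Y$ and $O\cap B=Y'$. Deleting $Y\cup Y'$ is injective on these sets. It reduces the penalty to $0$ and, by Claim~\ref{clm:weak}, raises the reward by $b$ per deleted vertex. Since $e^{-\eps_0b^2}=p^b\le1/n$,
\[
\Pr[O\cap Z=Y,\ O\cap B=Y']\le p^{|Y|+|Y'|}\,n^{-\varphi(Y)}.
\]
Sum over $Y'$, and then over $Y$ using Lemma~\ref{lem:count}. As $2\Delta p\le\sqrt p\le1/2$ and $2p\le1/\Delta$,
\[
\Pr[|O\cap Z|\ge m_0]\le(1+p)^{2|M|}\sum_{m\ge m_0}(2\Delta p)^m\le2e^{2p|M|}p^{m_0/2}\le2p^{b/2}\le\sigma/10.\qedhere
\]
\end{proof}

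\begin{proof}[Proof of Theorem~\ref{thm:util}]
The conclusions of Claims~\ref{clm:orient}, \ref{clm:A}, \ref{clm:miss}, and~\ref{clm:false} fail with total probability less than $\sigma$. Assume that they hold, and let $U=O\cup M$.

Consider $v\in U\setminus(S\cup Z)$. Since $t_v<b$, either case in the definition of demand gives $y_v\ge\lambda-13b$. Since $F$ is scattered, $|N^+(v)|\le\deg_S(v)+b$. Therefore
\[
\deg_S(v)\ge\lambda-14b-\sum_{u\in N^-(v)}x_u.
\]
Sum over these vertices, add $e(S)\ge\lambda|S|$, and apply Claim~\ref{clm:hidden}. As $U\cap Z=O\cap Z$, we obtain
\[
e(U)\ge(\lambda-14b)|U|-\lambda|O\cap Z|-2b|M|\ge(\lambda-18b)|U|.
\]
The last step uses $\lambda m_0\le b|M|+|M|\le2b|U|$.

It remains to delete $Q$ from $U$. At most $b|U|$ edges inside $U$ have their head in $Q$, because $Q$ is scattered. At most $m_0\min\{\Delta,|U|\}\le b|U|+|M|\le2b|U|$ have their tail in $Q$. Hence $e(O)\ge(\lambda-21b)|U|>0$, and $d(O)\ge\lambda-21b=\hat\rho-25b$.
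\end{proof}

\section{Lower Bound for Joint Differential Privacy}\label{app:jdp}

\begin{proof}[Proof of Theorem~\ref{thm:jdp}]
Put
\[
a=\lceil\alpha\rceil,\qquad w=\lceil\beta\rceil+1,\qquad k=8aw,\qquad\gamma=\frac1{8a},\qquad h=256a^3.
\]
Then $k\le32\alpha(\beta+1)$. Take $t=\lfloor n/k\rfloor$ disjoint blocks of $k$ vertices. Independently in each block $i$, choose a uniform set $W_i$ of $w$ \emph{centers}. The graph $G_0$ joins each center to all other vertices of its block, and has no other edges. For $1\le i\le t$, obtain $G_i$ from $G_0$ by completing block $i$ to a clique. Let $\Pr_i$ denote probability over the centers and a run on $G_i$.

Say that block $i$ is \emph{hit} if $|O\cap W_i|\ge\gamma w$. For fixed centers, any two of these graphs differ in at most $k^2$ edges, none touching a center. Averaging Fact~\ref{fact:group} over the centers shows that, for any event $U$ determined by which blocks are hit,
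\begin{equation}\label{eq:hit}
\Pr\nolimits_i[U]\le e^{\eps k^2}\big(\Pr\nolimits_j[U]+k^2\delta\big)\qquad(0\le i,j\le t).
\end{equation}

\emph{Consequences of success.} A successful run on $G_i$, for $i\ge1$, has $d(O)\ge\frac{k-1}{2\alpha}-\beta\ge2w$. Let $s$ be the number of vertices of $O$ in block $i$. At most $w|O|$ edges of $G_0$ lie inside $O$, so
\[
0<2w|O|\le e(O)\le w|O|+s^2/2.
\]
Thus $0<w|O|\le s^2/2$. This gives $s\ge2w$ and $|O|\le k^2/(2w)=h\gamma w$. In particular, at most $h$ blocks are hit.

The graph $G_i$ does not depend on $W_i$. Conditioned on the other centers and on a successful output, $|O\cap W_i|$ therefore has mean $\gamma s\ge2\gamma w$. It never exceeds $w$, so block $i$ is hit with conditional probability at least $\gamma$.

\emph{Dependence on $n$.} Suppose $n\ge k$, so that $t\ge n/(2k)$. Let $U_i$ be the event that block $i$ is hit and at most $h$ blocks are hit. Then $\Pr_i[U_i]\ge\gamma/2$ and $\sum_i\Pr_0[U_i]\le h$. Using~\eqref{eq:hit} and $2h\le k^3$,
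\[
\frac1{2k}\le\frac\gamma2\le e^{\eps k^2}\Big(\frac ht+k^2\delta\Big)\le\frac{2k^4e^{\eps k^2}}N.
\]
So $N\le4k^5e^{\eps k^2}$, which also holds trivially when $n<k$. Multiplying by $\eps^{5/2}\ge N^{-1/40}$ gives $N^{39/40}\le4(\eps k^2)^{5/2}e^{\eps k^2}$. Hence $\eps k^2=\Omega(\log N)$, proving the first assertion.

\emph{Dependence on $\sigma$.} Now assume $\sigma\ge e^{-n}$ and $\delta\le\sigma/n$. Then $N=n$, and it remains to show that $\log(1/\sigma)=O_\alpha(\eps k^2)$. If $n<(h+1)k$, this follows from $\eps k^2\ge\eps n^2/(h+1)^2\ge n/(h+1)^2$.

Otherwise $t\ge h+1$. Let $\pi_i$ be the probability that a run on $G_i$ succeeds and hits all of blocks $1,\dots,i$, and let $\pi_0=1$. By~\eqref{eq:hit}, a run on $G_i$ hits blocks $1,\dots,i-1$ with probability at least $e^{-\eps k^2}\pi_{i-1}-k^2\delta$. The conditional bound above then gives
\[
\pi_i\ge\gamma\big(e^{-\eps k^2}\pi_{i-1}-k^2\delta-\sigma\big).
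\]
But $\pi_{h+1}=0$. Unrolling the recurrence and using $\gamma\le1/2$,
\[
\big(\gamma e^{-\eps k^2}\big)^{h+1}\le k^2\delta+\sigma\le2k^2\sigma.
\]
By the first assertion, $\log(2k^2)=\log(2\eps k^2)+\log(1/\eps)=O(\eps k^2)$. Taking logarithms completes the proof.
\end{proof}

\section{Lower Bound for Billboard Algorithms}\label{app:bb}

We prove Theorem~\ref{thm:bb}. Put
\[
k=\lceil2\alpha(\beta+1)\rceil,\qquad K=\lceil100ke^{4\eps k}\rceil.
\]
It suffices to show that $N<K^{40}$. Together with $\eps\ge N^{-1/100}$, this gives $N^{3/200}<\eps K\le101e^{5\eps k}$, and so $\eps k=\Omega(\log N)$. Suppose instead that $n\ge K^{40}$ and $\delta\le K^{-40}$.

We may append the decoders' coins to the message, making the decoders deterministic. We may then replace the message by the table of the decisions of all vertices on all possible adjacency lists. This is post-processing, and it leaves only finitely many possible messages.

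\subsection{The Hard Distribution}

Let $m=K^9$, $D=K^2$, and $R=K^{22}$. There is a set $H$ of $m$ \emph{hubs}, and a \emph{leaf} for each triple in $[k]\times[D]\times[R]$. These use at most $K^{25}$ vertices, and all other vertices are isolated. Every edge joins a hub to a leaf. A hub with \emph{view} $y\in[R]^{[k]\times[D]}$ is adjacent to exactly the leaves $(i,c,y_{ic})$.

A \emph{plant} is a sequence $B=((c_i,r_i))_{i\in[k]}$ of pairs in $[D]\times[R]$. To \emph{insert} its $i$th pair into a view is to overwrite entry $(i,c_i)$ with $r_i$.

Choose the following independently and uniformly: a base view for each hub, a plant $B$, and a sequence $h_1,\dots,h_k$ of distinct \emph{special} hubs. Insert all pairs of $B$ into the views of the special hubs. The other hubs keep their base views. Let $\mathcal E$ be the event that $O$ contains $h_k$ and at most $k^2$ nonspecial hubs.

\begin{claim}\label{clm:planted}
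On this distribution, $\Pr[\mathcal E]\ge0.49/k$.
\end{claim}
\begin{proof}
The special hubs and the leaves $(i,c_i,r_i)$ form a complete bipartite graph of density $k/2$. So a successful run has $d(O)\ge k/(2\alpha)-\beta\ge1$.

Except with probability $m^2kD/R\le0.01$, no two base views agree in any entry. In that case each leaf has at most one edge outside the planted bipartite graph. If $O$ contains $s$ special hubs, then $e(O)\le|O\setminus H|+ks$. Success thus implies $1\le|O\cap H|\le ks\le k^2$. Hence, with probability at least $0.49$, the set $O$ contains a special hub and at most $k^2$ hubs in all. The special hubs are exchangeable, and the claim follows.
\end{proof}

\subsection{What One Hub Can Learn}

Condition on the \emph{context}, which consists of $h_1,\dots,h_k$ and the base views of all hubs other than $h_k$. Let $G(y,B)$ be the graph in which $h_k$ has view $y$, and $B$ is inserted into the views of $h_1,\dots,h_{k-1}$. The views of the nonspecial hubs are fixed. So $\mathcal E$ is an event about the pair $(y,\omega)$, where $\omega$ is the message.

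Call two views \emph{adjacent} if they differ in one entry. Moving $y$ to an adjacent view changes two edges of $G(y,B)$. Changing one pair of $B$ changes at most $4(k-1)$ edges. Put $\delta_1=K\delta\le K^{-39}$. By Fact~\ref{fact:group}, the probabilities $P,P'$ of a set of messages on two graphs satisfy
\begin{equation}\label{eq:group}
\begin{aligned}
P&\le e^{2\eps}P'+\delta_1&&\text{if the graphs differ in at most $2$ edges,}\\
P&\le KP'+\delta_1&&\text{if the graphs differ in at most $4k$ edges.}
\end{aligned}
\end{equation}

For $0\le j\le k$ and a view $y$, draw a plant as follows. Choose all $c_i$ independently and uniformly. Set $r_i=y_{ic_i}$ for $i\le j$, and choose $r_i$ independently and uniformly for $i>j$. Let $\mu_j(y,\cdot)$ be the resulting distribution of the message on $G(y,B)$. Let $P_j$ be the distribution of $(y,\omega)$ when $y$ is uniform and $\omega\sim\mu_j(y,\cdot)$.

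There is a second description of $P_j$. Choose a view $y^0$ and a plant $B$ independently and uniformly, and obtain $y^j$ by inserting the first $j$ pairs of $B$ into $y^0$. Then $y^j$ is uniform, and given $y^j$ the plant has the distribution just described. So $P_j$ is the joint distribution of $y^j$ and the message on $G(y^j,B)$. In particular, $P_k$ arises from the hard distribution, while under $P_0$ the hub $h_k$ keeps its base view.

The next claim shows that $\mu_j$ is private in $y$, even though the plant depends on $y$.

\begin{claim}\label{clm:amp}
Let $a=e^{2\eps}+1/K$. For all $j$, all adjacent $y,y'$, and every set $W$ of messages,
\[
\mu_j(y,W)\le a\,\mu_j(y',W)+\delta_1.
\]
\end{claim}
\begin{proof}
Let $y,y'$ differ in entry $(i,c)$. If $i>j$, the plant has the same distribution for both views, and the first line of~\eqref{eq:group} suffices.

If $i\le j$, let $\nu_s$ denote $\mu_j$ conditioned on $c_i=s$. For $s\ne c$ the plant again has the same distribution for both views, so $\nu_s(y,W)\le e^{2\eps}\nu_s(y',W)+\delta_1$. For any $s$, we can couple the plants in $\nu_c(y,\cdot)$ and $\nu_s(y',\cdot)$ to agree outside their $i$th pair. The second line of~\eqref{eq:group} gives $\nu_c(y,W)\le K\nu_s(y',W)+\delta_1$. Averaging over $s$ yields $\nu_c(y,W)\le K\mu_j(y',W)+\delta_1$. Therefore
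\[
\mu_j(y,W)=\frac1D\sum_s\nu_s(y,W)\le\Big(e^{2\eps}+\frac KD\Big)\mu_j(y',W)+\delta_1.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:transfer}
For every context and every event $\mathcal F$ about $(y,\omega)$, we have $P_k(\mathcal F)\le K^5P_0(\mathcal F)+1/K$.
\end{lemma}
\begin{proof}
Put $\mu=\sum_{j=0}^k\mu_j$ and $q(y,\omega)=\mu_0(y,\omega)/\mu(y,\omega)$, with $q=0$ where $\mu=0$. Wherever $q\ge K^{-5}$, we have $\mu_k\le\mu\le K^5\mu_0$. So it suffices to show that $P_k(q<K^{-5})\le1/K$.

Let $\tau=K^{-6}$. Call $(y,\omega)$ \emph{stable} if $\mu(y,\omega)>0$ and, for every $y'$ adjacent to $y$,
\begin{equation}\label{eq:stable}
\mu_0(y,\omega)\le a\mu_0(y',\omega)+\tau\mu(y,\omega),\qquad
\mu(y,\omega)\le a\mu(y',\omega)+\tau\mu(y,\omega).
\end{equation}
Fix $y$ and $y'$. If $W$ is the set of messages violating the first inequality, Claim~\ref{clm:amp} gives
\[
\tau\mu(y,W)\le\mu_0(y,W)-a\mu_0(y',W)\le\delta_1.
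\]
For the second inequality, the corresponding bound is $(k+1)\delta_1$. Each view has at most $kDR\le K^{25}$ adjacent views. Averaging over $y$,
\[
\sum_{j=0}^kP_j(\text{not stable})\le K^{25}(k+2)\delta_1/\tau\le K^{-7}.
\]
Also $P_0(q<K^{-4})\le(k+1)K^{-4}\le K^{-3}$, because $\mu(y,\cdot)$ has total mass $k+1$.

Now generate $B$ and $y^0,\dots,y^k$ as in the second description, and draw a single message $\omega$ on $G(y^k,B)$. Then $(y^k,\omega)\sim P_k$. The graphs $G(y^k,B)$ and $G(y^j,B)$ differ in at most $2k$ edges. Applying~\eqref{eq:group} for each $(y^0,B)$ and averaging gives $\Pr[(y^j,\omega)\in\mathcal G]\le KP_j(\mathcal G)+\delta_1$ for every event $\mathcal G$. Write $q_j=q(y^j,\omega)$. Except with probability
\[
K\cdot K^{-7}+K\cdot K^{-3}+(k+2)\delta_1\le1/K,
\]
all pairs $(y^j,\omega)$ are stable and $q_0\ge K^{-4}$. Assume that this holds.

Consecutive views are adjacent or equal, and~\eqref{eq:stable} is trivially true for $y'=y$. Its first inequality at $y^j$ and its second inequality at $y^{j+1}$ give
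\[
\mu_0(y^{j+1},\omega)\ge\frac{q_j-\tau}{a}\,\mu(y^j,\omega),\qquad
\mu(y^{j+1},\omega)\le\frac a{1-\tau}\,\mu(y^j,\omega).
\]
With $\theta=(1-\tau)/a^2\le1$, it follows that $q_{j+1}\ge\theta\max\{0,q_j-\tau\}\ge\theta q_j-\tau$. Moreover,
\[
\theta^k\ge(1-k\tau)\,e^{-4\eps k-2k/K}\ge\tfrac12e^{-4\eps k}\ge2/K.
\]
Hence $q_k\ge2K^{-5}-k\tau\ge K^{-5}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bb}]
Average $P_0$ over the context. In the resulting experiment, only $h_1,\dots,h_{k-1}$ receive the plant. Given these hubs, the graph, and the message, $h_k$ is uniform among the other $m-k+1$ hubs. The event $\mathcal E$ requires that at most $k^2+1$ of those hubs lie in $O$ and that $h_k$ is one of them. Therefore
\[
\mathbb E[P_0(\mathcal E)]\le\frac{k^2+1}{m-k+1}\le K^{-7}.
\]
Claim~\ref{clm:planted} and Lemma~\ref{lem:transfer} now give
\[
\frac{0.49}k\le\mathbb E[P_k(\mathcal E)]\le K^{-2}+K^{-1}\le\frac{0.02}k,
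\]
a contradiction.
\end{proof}

\end{document}
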